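\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\umin}{u_{\mathrm{min}}}
\newcommand{\umax}{u_{\mathrm{max}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{A logarithmic law for the optimal dynamical stabilization of a damped pendulum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much open-loop stiffness modulation is needed to keep a damped nonlinear pendulum or compass, released at rest from an unknown small angle, near its unstable position up to time $T$. The model is noise-free. The control is bounded, need not be periodic, and is assumed strong enough to turn the unstable direction into the stable one. Up to a bounded error, the least cost is an explicit multiple of $\ln T$, whereas the cost of a periodic control grows linearly. The constant is more than twice the one needed to stabilize the linearized equation, however small the initial angle. We also prove that the least cost is quantized in the small-angle limit, and that every control that is optimal up to a bounded error concentrates its cost along a geometric sequence of times.
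\end{abstract}

\section{The optimal control problem}\label{sec_OCP}

Let $\umin<0<\umax$, let $\Omega$ be a compact subset of $[\umin,\umax]$ containing both endpoints, and let $f:\Omega\to[0,+\infty)$ be a continuous friction law. A \emph{control} is a measurable function of time with values in $\Omega$. It acts on the state $q=(\theta,y)\in\R^2$ through
\begin{equation}\label{NL}
\dot\theta(t)=y(t),\qquad \dot y(t)=-f(u(t))\,y(t)-u(t)\sin\theta(t).
\end{equation}
The value $\umin$ corresponds to an actuator that is switched off, and the origin is then a saddle. We write $q(t,\sigma)=(\theta(t,\sigma),y(t,\sigma))$ for the solution starting from $(\sigma,0)$.

Fix $\bar\theta\in(0,\pi)$. For $T>0$ and $\delta>0$, a control is \emph{$\delta$-admissible on $[0,T]$} if
\begin{equation}\label{adm}
|\theta(t,\sigma)|\leq\bar\theta\qquad\forall t\in[0,T],\quad\forall\sigma\in[-\delta,\delta].
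\end{equation}
The same control must therefore serve all initial angles. The problem is to compute
\begin{equation}\label{value}
V(T,\delta)=\inf\{J(T)\mid u\textrm{ satisfies \eqref{adm}}\},\qquad J(t)=\int_0^t(u(s)-\umin)\,ds .
\end{equation}

We set
\begin{gather*}
2\gamma=f(\umin),\qquad \kappa=\sqrt{\gamma^2-\umin},\qquad a=\kappa-\gamma,\qquad b=\kappa+\gamma,\\
P(v,r)=r^2+f(v)r+v .
\end{gather*}
Thus $P(\umin,r)=(r-a)(r+b)$, and the eigenvalues of the saddle are $a$ and $-b$. We make two assumptions:
\begin{itemize}
\item[$\bf(H_1)$] $\gamma>0$, and there is $L\geq0$ such that $|f(v)-2\gamma|\leq L(v-\umin)$ on $\Omega$.
\item[$\bf(H_2)$] $\max_{v\in\Omega}P(v,r)>0$ for every $r\in[-b,a]$.
\end{itemize}
The second one holds as soon as $f(\umax)^2<4\umax$. Hence both are satisfied by a constant friction with $0<\gamma^2<\umax$, and by the friction $f(v)=2\xi\sqrt{|v|}$, $0<\xi<1$, of the compass of \cite{LT,LT2}. Finally, we define
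\begin{gather}
h(r)=\inf\Big\{\frac{v-\umin}{P(v,r)}\ \Big|\ v\in\Omega,\ P(v,r)>0\Big\}\qquad(-b\leq r\leq a),\label{def_h}\\
F=\int_{-b}^a h(r)\,dr,\qquad F_0=\int_{-b}^0h(r)\,dr,\qquad
\rho=\frac{2\kappa+\gamma}{2\kappa-\gamma}=\frac{2a+3\gamma}{2a+\gamma}.\label{def_F}
\end{gather}

\begin{theorem}\label{main_thm}
Assume $\bf(H_1)$ and $\bf(H_2)$. There exist $C>0$ and $\delta_0\in(0,1)$, depending only on $\Omega$, $f$ and $\bar\theta$, with the following properties.
\begin{itemize}
\item[\rm(i)] \emph{(Logarithmic law.)} For all $T>0$ and $\delta\in(0,\delta_0]$,
\begin{equation}\label{loglaw}
\bigg|V(T,\delta)-\frac{F}{\ln\rho}\ln\Big(1+\frac{T}{|\ln\delta|}\Big)\bigg|\leq C .
\end{equation}
For each such $\delta$, one control, $\delta$-admissible on $[0,+\infty)$, realizes the upper bound for all $T$ at once. Under this control, every solution of \eqref{NL} with $|q(0)|\leq\delta$ satisfies $|q(t)|\leq\delta^{-1/2}e^{-\gamma t/2}|q(0)|$ for $t\geq0$.

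\item[\rm(ii)] \emph{(Quantization.)} Set $X_n=\big(\frac1a+\frac2\gamma\big)\rho^n-\frac2\gamma$ for $n\geq0$. Then
\begin{equation}\label{quant}
\lim_{\delta\to0}V(X|\ln\delta|,\delta)=\left\{\begin{array}{ll}
0&\textrm{if}\ \ 0<X<X_0,\\ F_0+nF&\textrm{if}\ \ X_n<X<X_{n+1}.
\end{array}\right.
\end{equation}

\item[\rm(iii)] \emph{(Structure.)} Let $u$ be $\delta$-admissible on $[0,+\infty)$ for some $\delta\in(0,\delta_0]$, and assume that $J(t)-\frac F{\ln\rho}\ln t$ does not tend to $+\infty$ as $t\to+\infty$. Then there exist $c>0$ and $J_\infty\in\R$ such that
\begin{equation}\label{stair}
\lim_{n\to+\infty}\big(J(sc\rho^n)-nF\big)=J_\infty\qquad\forall s\in(1,\rho),
\end{equation}
and moreover
\begin{equation}\label{rate}
\limsup_{t\to+\infty}\frac1t\ln\max_{|\sigma|\leq\delta}|q(t,\sigma)|=-\frac\gamma2 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
A control that makes the origin of \eqref{NL} Lyapunov stable (from time $0$) is $\delta$-admissible on $[0,+\infty)$ for small $\delta$. By (i), the least cost of stability and the least cost of exponential stability are thus both $\frac F{\ln\rho}\ln t+O(1)$. By (iii), any control reaching this cost spends it asymptotically in packets of size $F$, at the times $c\rho^n(1+o(1))$. Stabilizing the linearized equation costs less than half as much (see Section \ref{sec_lin}).
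\end{remark}

\begin{remark}
The closest earlier work is that of Lazarus and Tr\'elat \cite{LT,LT2}. They ask for the least time-integrated current that holds a compass against the Earth's field, and they treat the question by minimizing $\int_0^Tu$ over the controls for which the linear undamped equation $\ddot x+ux=0$ has a nontrivial $T$-periodic solution. The cost of such a control grows linearly in time, with a slope that tends to $0$ as the period grows. Theorem \ref{main_thm} answers the question for their damped nonlinear model, among all open-loop controls. We are not aware of an earlier study of this problem. A different cost, the energy dissipated when the pendulum is coupled to an autonomous controller, is studied in \cite{AK}. The origins of our tools are indicated where they are used.
\end{remark}

\section{Proof of Theorem \ref{main_thm}}

\subsection{Preliminaries}
\paragraph{Notation.}
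Unless otherwise stated, $C$ denotes positive constants depending only on $\Omega$, $f$ and $\bar\theta$. We set $\lambda=|\ln\delta|$ and assume $\lambda\geq1$. The linearized equation is
\begin{equation}\label{LIN}
\ddot x+f(u)\dot x+ux=0 .
\end{equation}
Its fundamental matrix $\Phi$, acting on $(x,\dot x)$ and with $\Phi(0)=\mathrm{id}$, has determinant $e^{-D(t)}$, where $D(t)=\int_0^tf(u)$. The function $D$ is nondecreasing and, by $\bf(H_1)$,
\begin{equation}\label{D}
D(t)-D(s)\leq2\gamma(t-s)+LJ(t)\qquad(0\leq s\leq t).
\end{equation}
Let $\Lambda$ be a Lipschitz constant, valid for all values of the control, of the vector fields of \eqref{NL} and \eqref{LIN} on $\R^2$. For a $\delta$-admissible control we set
$$
\Theta(t)=\max_{|\sigma|\leq\delta}|\theta(t,\sigma)|,\qquad m(t)=\max_{|\sigma|\leq\delta}|q(t,\sigma)| .
$$

\paragraph{Strategy.}
The main task is the lower bound, which comes from two opposite estimates. On a long interval where less than $F$ is spent, all solutions that do not fall must come very close to the origin (Section \ref{sec_turnpike}). On the other hand, the nonlinearity bends the image of the initial segment always in the same direction, whatever the control, and this keeps the image from becoming too small (Section \ref{sec_focus}). Comparing the two bounds the length of the interval.

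\subsection{The cost of turning a direction}
Fix $R\geq b$ such that $P(v,r)>0$ for $v\in\Omega$ and $|r|\geq R$. By $\bf(H_1)$,
\begin{equation}\label{Delta}
P(v,r)=(r-a)(r+b)+\Delta(v,r),\qquad|\Delta(v,r)|\leq(1+L|r|)(v-\umin).
\end{equation}
The function $h$ is upper semicontinuous on $[-b,a]$. By \eqref{Delta}, $\bf(H_2)$ and compactness, it satisfies $(1+Lb)^{-1}\leq h\leq H$ for some $H$. In particular $0<F_0<F<+\infty$. Extend $h$ by $0$ and set $G(r)=\int_{-\infty}^rh$, so that $G(0)=F_0$ and $G(a)=F$.

Where a solution $x$ of \eqref{LIN} does not vanish, its slope $r=\dot x/x$ satisfies $\dot r=-P(u,r)$. Since $h(r)P(v,r)\leq v-\umin$ for all $v\in\Omega$ and $r\in\R$,
\begin{equation}\label{calib}
t\mapsto G(r(t))+J(t)\quad\textrm{is nondecreasing.}
\end{equation}
Turning the unstable slope $a$ into the stable slope $-b$ therefore costs at least $F$. This is a Lyapunov-type inequality for bounded coefficients, in the line of \cite{Krein,LT}. The next lemma describes what happens when the budget is too small.

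\begin{lemma}\label{lem_ric}
Let $0<\varepsilon\leq F$, $r_0\in\{0,a\}$ and $s_0\leq s_1$ be such that $J(s_1)-J(s_0)\leq G(r_0)-\varepsilon$. The solution $x_+$ of \eqref{LIN} with data $(1,r_0)$ at $s_0$ satisfies
$$
0<x_+(t)\leq e^{C/\varepsilon}e^{-a(s_1-t)}x_+(s_1)\qquad\forall t\in[s_0,s_1].
$$
If $r_0=a$, the solution $x_-$ with data $(1,-b)$ at $s_1$ satisfies
$$
0<x_-(t)\leq e^{C/\varepsilon}e^{-b(t-s_0)}x_-(s_0)\qquad\forall t\in[s_0,s_1].
$$
\end{lemma}

\begin{proof}
As long as $x_+>0$, its slope satisfies $r\leq R$ by the choice of $R$, and $G(r)\geq\varepsilon$ by \eqref{calib}, whence $r+b\geq\varepsilon/H$. The slope stays bounded, so $x_+$ does not vanish on $[s_0,s_1]$. By \eqref{Delta} we have $a-r=(\dot r+\Delta)/(r+b)$, and thus
$$
\int_t^{s_1}(a-r)\leq\ln\frac{(R+b)H}{\varepsilon}+\frac{(1+LR)FH}{\varepsilon}\leq\frac C\varepsilon .
$$
This is the first estimate. For $x_-$, going backward from $s_1$, we get $r\geq-R$ and $G(r)\leq F-\varepsilon$, whence $a-r\geq\varepsilon/H$. Integrating $r+b=(\dot r+\Delta)/(a-r)$ on $[s_0,t]$ gives the second estimate.
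\end{proof}

\begin{lemma}\label{lem_pulse}
Let $0<\varepsilon\leq a$ and $r_0\in\{0,a\}$. There is a control of duration $\ell\leq C/\varepsilon$ and of cost at most $G(r_0)+C\varepsilon$ under which \eqref{LIN} sends $(1,r_0)$ to a multiple of $(1,-b)$.
\end{lemma}

\begin{proof}
Let $r\in[-b+\varepsilon,a-\varepsilon]$. Then $(r-a)(r+b)\leq-\kappa\varepsilon$. By \eqref{Delta}, $P(v,r)>0$ forces $v$ to lie in the compact set $\{v\in\Omega\mid(1+Lb)(v-\umin)\geq\kappa\varepsilon\}$. Let $\hat u(r)$ be the largest maximizer of $P(v,r)/(v-\umin)$ on this set. It realizes the infimum \eqref{def_h}, and $P(\hat u(r),r)=(\hat u(r)-\umin)/h(r)\geq\varepsilon/C$. For the other $r\in[-b,a]$, let $\hat u(r)$ be the largest maximizer of $P(\cdot,r)$ on $\Omega$, so that $P(\hat u(r),r)\geq1/C$.

The function $\hat u$ is piecewise upper semicontinuous, hence Borel. The map $r\mapsto\int_r^{r_0}dr'/P(\hat u(r'),r')$ is bi-Lipschitz from $[-b,r_0]$ onto some $[0,\ell]$ with $\ell\leq C/\varepsilon$. Its inverse $r(t)$ solves $\dot r=-P(u,r)$ for $u(t)=\hat u(r(t))$. The cost of this control is $\int_{-b}^{r_0}(\hat u-\umin)/P(\hat u,r)\,dr\leq G(r_0)+C\varepsilon$.
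\end{proof}

We call this control a \emph{full pulse} if $r_0=a$ and an \emph{initial pulse} if $r_0=0$. Write $(x,\dot x)=U\,(1,a)+S\,(1,-b)$. When $u=\umin$ we have $\dot U=aU$ and $\dot S=-bS$. A full pulse sends $(U,S)$ to a pair $(U',S')$ with
\begin{equation}\label{swap}
|U'|\leq Ce^{\Lambda\ell}|S|,\qquad|S'|\leq Ce^{\Lambda\ell}(|U|+|S|).
\end{equation}

\subsection{A small budget forces a turnpike}\label{sec_turnpike}
If $q$ solves \eqref{NL} and $|\theta|\leq\bar\theta$, then $w=\tan(\theta/2)$ satisfies $|\theta|/2\leq|w|\leq C|\theta|$. Using $\dot w=\frac12(1+w^2)y$ and $\sin\theta=2w/(1+w^2)$, we find
\begin{equation}\label{eq_w}
\ddot w+f(u)\dot w+uw=\tfrac12(1+w^2)y^2\,w .
\end{equation}
The right-hand side does not contain the control and has the sign of $w$. If $x>0$ and $\bar x$ are solutions of \eqref{LIN}, it follows that
\begin{equation}\label{sturm}
\frac d{dt}\Big(e^Dx^2\frac d{dt}\,\frac{w-\bar x}{x}\Big)=\tfrac12e^Dx\,(1+w^2)y^2\,w .
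\end{equation}
This yields an estimate having the shape of the exponential turnpike inequality of \cite{TZ}, but valid for nonoptimal controls and large angles.

\begin{lemma}\label{lem_turnpike}
Assume that $0<\varepsilon\leq F$, $s_1-s_0\geq1$ and $J(s_1)-J(s_0)\leq F-\varepsilon$. Any solution of \eqref{NL} with $|\theta|\leq\bar\theta$ on $[s_0,s_1]$ satisfies, on this interval,
\begin{equation}\label{turnpike}
|q(t)|\leq e^{C/\varepsilon}\Big(|\theta(s_0)|\,e^{-b(t-s_0)}+|\theta(s_1)|\,e^{-a(s_1-t)}\Big).
\end{equation}
The same holds for any solution of \eqref{LIN}, with $(x,\dot x)$ in place of $(\theta,y)$.
\end{lemma}

\begin{proof}
Take $x_\pm$ from Lemma \ref{lem_ric} with $r_0=a$, and set
$$
\bar x=|w(s_0)|\frac{x_-}{x_-(s_0)}+|w(s_1)|\frac{x_+}{x_+(s_1)}\geq0 .
$$
The function $\zeta=(w-\bar x)/x_+$ is nonpositive at $s_0$ and $s_1$. Suppose that $\{\zeta>0\}$ has a connected component. On it $w>0$, so $e^Dx_+^2\dot\zeta$ is nondecreasing by \eqref{sturm}. This is impossible, since $\zeta$ vanishes at both ends and is positive in between. Hence $w\leq\bar x$, and likewise $-w\leq\bar x$. Lemma \ref{lem_ric} now gives \eqref{turnpike} with $|\theta(t)|$ on the left.

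Next, place $t$ in a subinterval $I\subset[s_0,s_1]$ of length $1$. By the mean value theorem, $|y(t')|\leq2\max_I|\theta|$ for some $t'\in I$. Thus $|q(t)|\leq e^\Lambda|q(t')|\leq3e^\Lambda\max_I|\theta|$. The right-hand side of \eqref{turnpike} varies on $I$ by a factor at most $e^b$, so \eqref{turnpike} follows. For \eqref{LIN}, argue in the same way with $x$ in place of $w$; the right-hand side of \eqref{sturm} is then $0$.
\end{proof}

\subsection{The initial segment cannot be focused too fast}\label{sec_focus}
In this section $u$ is $\delta$-admissible on $[0,T]$ and $t\leq T$. Since \eqref{NL} is odd, it suffices to consider $\sigma\in[0,\delta]$. Let $\Gamma_t$ be the $C^1$ arc $\sigma'\in[0,\sigma]\mapsto q(t,\sigma')$, which starts at the origin. We integrate along $\Gamma_t$ the one-form $d\big(y\tan\frac\theta2\big)-y\,d\theta$, a primitive of the area form, and obtain
$$
\mathcal A(t)=yw-\int_{\Gamma_t}y\,d\theta .
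$$
Here and below, $\theta$, $y$ and $w$ outside line integrals refer to the solution $q(\cdot,\sigma)$. The primitive is chosen so that the stiffness drops out of the following identity.

\begin{lemma}\label{lem_area}
We have $\displaystyle e^{D(t)}\mathcal A(t)=\frac12\int_0^te^{D(s)}y(s)^2w(s)^2\,ds$.
\end{lemma}

\begin{proof}
Let $\mathcal I(t)=\int_{\Gamma_t}y\,d\theta=\int_0^\sigma y\,\partial_{\sigma'}\theta\,d\sigma'$. Since $\partial_t\partial_{\sigma'}\theta=\partial_{\sigma'}y$, we have almost everywhere
$$
\dot{\mathcal I}=\int_{\Gamma_t}\big((-f(u)y-u\sin\theta)\,d\theta+y\,dy\big)=-f(u)\mathcal I-u(1-\cos\theta)+\tfrac12y^2 .
$$
Since $w\sin\theta=1-\cos\theta$, we also have
$$
\frac d{dt}(yw)=-f(u)yw-u(1-\cos\theta)+\tfrac12y^2(1+w^2).
$$
Subtracting gives $\dot{\mathcal A}=-f(u)\mathcal A+\frac12y^2w^2$, and $\mathcal A(0)=0$.
\end{proof}

This is an identity of Pohozaev type \cite{Pohozaev}. Its sign is a mechanical analogue of Scherzer's theorem \cite{Scherzer}, according to which the spherical aberration of round electron lenses cannot be cancelled.

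A small arc could sweep a large area by spiralling. The next lemma limits this effect.

\begin{lemma}\label{lem_wind}
We have $\mathcal A(t)\leq C(1+t)\,m(t)^2$.
\end{lemma}

\begin{proof}
Close $\Gamma_t$ by the chord joining its endpoint to the origin. The resulting loop lies in the disk of radius $m(t)$. Let $Q$ be a point off the loop, and let $Q(\cdot)$ be the solution of \eqref{NL} with $Q(t)=Q$. By uniqueness, $q(s,\sigma')-Q(s)$ does not vanish on the rectangle $[0,t]\times[0,\sigma]$, so it has a continuous argument there.

The difference of two solutions rotates at speed at most $\Lambda$. Hence the argument changes by at most $\Lambda t$ along each of the sides $\sigma'=0$ and $\sigma'=\sigma$. It changes by at most $\pi$ along the side $s=0$, because $\Gamma_0$ is a segment. The change along the fourth side is therefore at most $\pi+2\Lambda t$. The chord adds at most $\pi$, so the winding number of the loop satisfies $|\mathrm{Ind}(Q)|\leq1+\Lambda t/\pi$. It vanishes outside the disk.

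Green's formula $\oint y\,d\theta=-\int_{\R^2}\mathrm{Ind}(Q)\,dQ$ now gives $|\oint y\,d\theta|\leq(\pi+\Lambda t)m(t)^2$. The integral along the chord and the term $yw$ are both bounded by $Cm(t)^2$.
\end{proof}

\begin{proposition}\label{prop_focus}
For $0\leq s\leq t\leq T$, we have
\begin{equation}\label{focus}
\Theta(s)^2e^{-\gamma(t-s)}\leq C(1+t)\,e^{LJ(t)/2}\,m(t).
\end{equation}
\end{proposition}

\begin{proof}
We use $|\theta|\leq2|w|$, the Cauchy--Schwarz inequality, the monotonicity of $D$ and Lemma \ref{lem_area}:
$$
\theta(s)^2-\theta(t)^2\leq4\int_s^t|yw|\leq4\Big(t\,e^{-D(s)}\int_s^te^Dy^2w^2\Big)^{1/2}\leq4\Big(2t\,e^{D(t)-D(s)}\mathcal A(t)\Big)^{1/2}.
$$
Besides, $\theta(t)^2\leq\pi m(t)$. Apply Lemma \ref{lem_wind} and \eqref{D}, and maximize over $\sigma$.
\end{proof}

\subsection{Lower bound on the cost}\label{sec_lower}
Let $u$ be $\delta$-admissible on $[0,T]$. We record the best left-hand side in \eqref{focus} by setting
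$$
\beta(t)=\min_{0\leq s\leq t}\Big(2\ln\frac\pi{\Theta(s)}+\gamma(t-s)\Big).
$$
Then $\beta(0)=2\lambda+2\ln\pi$, and
\begin{equation}\label{beta}
0\leq\beta(t)\leq2\ln\frac\pi{\Theta(t)},\qquad\beta(t)\leq\beta(s)+\gamma(t-s)\quad\textrm{for } s\leq t .
\end{equation}

\begin{proposition}\label{prop_step}
There is a constant $C_0$ with the following property. Let $0<\varepsilon\leq F$ and $0\leq s_0\leq s_1\leq T$ be such that $J(s_1)-J(s_0)\leq F-\varepsilon$. Set $g=s_1-s_0$ and $E=C_0\big(\frac1\varepsilon+J(s_1)\big)+\ln(1+s_1)$. Then
\begin{align}
\beta(s_1)+2ag&\leq3\beta(s_0)+4E,\label{step1}\\
\beta(s_1)&\leq\rho\,\beta(s_0)+4E.\label{step2}
\end{align}
If $\kappa g\geq\frac12\beta(s_0)+E$, then \eqref{step1} holds with $2\ln(\pi/\Theta(s_1))$ in place of $\beta(s_1)$.
\end{proposition}

\begin{proof}
Take $C_0\geq\kappa F$, and define $s$ by $\kappa s=\frac12\beta(s_0)+E$, so that $s\geq1$.

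\smallskip
\noindent\textit{First case: $g<s$.} By \eqref{beta} and $\gamma+2a\leq2\kappa$, we have $\beta(s_1)+2ag\leq\beta(s_0)+2\kappa s=2\beta(s_0)+2E$, which implies \eqref{step1}.

\smallskip
\noindent\textit{Second case: $g\geq s$.} We bound $m(s_0+s)$ from below by \eqref{focus} and from above by \eqref{turnpike}. Using \eqref{beta}, we get, if $C_0$ is large enough,
$$
e^{-\beta(s_0)-\gamma s}\leq\frac{e^E}2\Big(e^{-\beta(s_0)/2-bs}+\frac{\Theta(s_1)}\pi e^{-a(g-s)}\Big).
$$
Since $b-\gamma=a+\gamma=\kappa$, the choice of $s$ turns this into
$$
2\leq1+\frac{\Theta(s_1)}\pi\exp\Big(\frac32\beta(s_0)+2E-ag\Big).
$$
This is the last assertion of the proposition, and it implies \eqref{step1} by \eqref{beta}.

\smallskip
Finally, multiply \eqref{step1} by $\gamma$, multiply $\beta(s_1)-\gamma g\leq\beta(s_0)$ by $2a$, and add. We obtain $(2a+\gamma)\beta(s_1)\leq(2a+3\gamma)\beta(s_0)+4\gamma E$, whence \eqref{step2}.
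\end{proof}

We now iterate. Let $\tau_n$ be the first time at which
\begin{equation}\label{def_tau}
J(t)=\frac{Fn^2}{n+1},
\end{equation}
with $\tau_n=T$ if this level is not reached on $[0,T]$. Consecutive levels differ by $F-\varepsilon_n$, where $\varepsilon_n=\frac F{(n+1)(n+2)}$. Proposition \ref{prop_step} thus applies on $[\tau_n,\tau_{n+1}]$, with
$$
E_n\leq C(n+1)^2+\ln(1+\tau_{n+1}).
$$
Set $\beta_n=\beta(\tau_n)$ and $Y_n=\beta_n+a\tau_n$. Since $4\ln(1+\tau)\leq a\tau+C$, inequality \eqref{step1} gives $Y_{n+1}\leq3Y_n+C(n+1)^2$. Hence $Y_n\leq C3^n\lambda$, and therefore $E_n\leq C\lambda(n+1)^2$.

As $\sum\rho^{-n}(n+1)^2$ converges, \eqref{step2} yields $\beta_n\leq C\lambda\rho^n$. Then \eqref{step1} yields $\tau_{n+1}-\tau_n\leq C\lambda\rho^n$, and so $\tau_n\leq C\lambda\rho^n$. Let $N$ be the first integer such that $\tau_{N+1}=T$. We have $1+T/\lambda\leq C\rho^N$ and $J(T)\geq J(\tau_N)\geq(N-1)F$. Consequently
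\begin{equation}\label{lower}
J(T)\geq\frac F{\ln\rho}\ln\Big(1+\frac T\lambda\Big)-C .
\end{equation}

\subsection{Analysis of a geometric train of pulses}\label{sec_upper}
The upper bound rests on two classical ideas. The first is to modify Lyapunov exponents by occasionally turning one direction onto another, as in Millionshchikov's rotation method \cite{Mill} and in \cite{Bochi}. The second is the Lyapunov--Massera criterion for stability by the first approximation \cite{Massera}, which we need in the following integral form.

\begin{lemma}\label{lem_LM}
There is a constant $C_1$ with the following property. Let $T\leq+\infty$, let $\Psi$ be a fundamental matrix of \eqref{LIN} with positive determinant, and set $K=\int_0^T\|\Psi\|^4/\det\Psi$. If $q$ solves \eqref{NL}, $q(0)=\Psi(0)z_0$ and $C_1K|z_0|^2\leq1$, then $|q(t)|\leq2\|\Psi(t)\|\,|z_0|$ for $0\leq t\leq T$.
\end{lemma}

\begin{proof}
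The vector $z=\Psi^{-1}q$ satisfies $\dot z=\Psi^{-1}\big(0,u(\theta-\sin\theta)\big)$. In dimension two, $\|\Psi^{-1}\|=\|\Psi\|/\det\Psi$. Hence $|\dot z|\leq C|z|^3\|\Psi\|^4/\det\Psi$. For $z_0\neq0$ this gives $|z(t)|^{-2}\geq|z_0|^{-2}-2CK$, and $C_1=3C$ is suitable.
\end{proof}

For $0\leq\mu<\gamma$ we set
$$
\rho_\mu=\frac{b-\mu}{a+\mu}>1,\qquad\textrm{so that}\quad\rho=\rho_{\gamma/2}.
$$

\begin{proposition}\label{prop_train}
Let $\mu\in[0,\gamma)$. There is $C_\mu\geq1$ such that, for every $t_0\geq C_\mu$, some control on $[0,+\infty)$ satisfies
$$
J(t)\leq\frac F{\ln\rho_\mu}\ln\Big(1+\frac t{t_0}\Big)+C_\mu,\qquad\|\Phi(t)\|\leq e^{C_\mu t_0-\mu t}\qquad\forall t\geq0,
$$
and also $\int_0^{+\infty}e^D\|\Phi\|^4\leq e^{C_\mu t_0}$ if $\mu\geq\gamma/2$.
\end{proposition}

\begin{proof}
In this proof the constants may depend on $\mu$. Define
\begin{equation}\label{def_tn}
(a+\mu)t_{n+1}=(b-\mu)t_n-n^4-(n+1)^4 .
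\end{equation}
Then $t_0-C\leq\rho_\mu^{-n}t_n\leq t_0$. At time $t_n$ we start the full pulse with parameter $\varepsilon=a/(n+1)^2$, whose duration is $\ell_n\leq C(n+1)^2$. Elsewhere we take $u=\umin$. If $t_0$ is large, then for all $n\geq0$
$$
t_n\geq\tfrac12t_0\rho_\mu^n,\qquad t_{n+1}-t_n\geq\ell_n,\qquad(\gamma-\mu)t_n\geq n^4 .
$$
We have $J=0$ on $[0,t_0]$ and $J\leq nF+C$ on $[t_n,t_{n+1}]$, which gives the bound on the cost.

Take a solution of \eqref{LIN} with unit initial data. Let $(U_n,S_n)$ be its coordinates at $t_n$, and set
$$
Z_n=\max\Big(|U_n|\,e^{\mu t_n+n^4},\ |S_n|\,e^{(2\gamma-\mu)t_n-n^4}\Big).
$$
Then $Z_0\leq e^{Ct_0}$ and $|U_n|+|S_n|\leq2Z_ne^{-\mu t_n-n^4}$. By \eqref{swap}, for $t_n+\ell_n\leq t\leq t_{n+1}$,
\begin{align*}
|U(t)|&\leq e^{C(n+1)^2}Z_n\exp\big(a(t-t_n)-(2\gamma-\mu)t_n+n^4\big),\\
|S(t)|&\leq e^{C(n+1)^2}Z_n\exp\big(-b(t-t_n)-\mu t_n-n^4\big).
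\end{align*}
By \eqref{def_tn}, at $t=t_{n+1}$ the two arguments of $\exp$ are equal to $-\mu t_{n+1}-(n+1)^4$ and $-(2\gamma-\mu)t_{n+1}+(n+1)^4$. Hence $Z_{n+1}\leq e^{C(n+1)^2}Z_n$. Moreover, both arguments are at most $-\mu t-n^4$: the first because it increases with $t$, the second because $b\geq\mu$. Using Gronwall's lemma during the pulse, we obtain
$$
\|\Phi(t)\|\leq\exp\big(Ct_0+C(n+1)^3-n^4-\mu t\big)\qquad\forall t\in[t_n,t_{n+1}].
$$
On $[0,t_0]$ we have $\|\Phi\|\leq e^{\Lambda t_0}$. This proves the bound on $\Phi$. If $\mu\geq\gamma/2$, then by \eqref{D} the integral of $e^D\|\Phi\|^4$ over $[t_n,t_{n+1}]$ is at most $\exp(Ct_0+C(n+1)^3-4n^4)$. The integral over $[0,t_0]$ is at most $e^{Ct_0}$, and it remains to sum.
\end{proof}

Take $\mu=\gamma/2$ and $t_0=\lambda/(4C_\mu)$, with $\delta$ small. Lemma \ref{lem_LM} applies to $\Psi=\Phi$ with $K\leq\delta^{-1/4}$. For $|q(0)|\leq\delta$ it gives
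$$
|q(t)|\leq2\delta^{-1/4}e^{-\gamma t/2}|q(0)|\leq\delta^{-1/2}e^{-\gamma t/2}|q(0)|\leq\bar\theta .
$$
The control is therefore $\delta$-admissible on $[0,+\infty)$, and
\begin{equation}\label{upper}
J(T)\leq\frac F{\ln\rho}\ln\Big(1+\frac T\lambda\Big)+C\qquad\forall T>0 .
\end{equation}

\subsection{The least cost is quantized}\label{sec_quant}
Here $X>0$, $n\geq0$ and a small $\varepsilon>0$ are fixed, $T=X\lambda$, and $\lambda\to+\infty$. The implied constants may depend on $X$, $n$ and $\varepsilon$.

\paragraph{Lower bound.}
Let $u$ be $\delta$-admissible on $[0,T]$, with $J(T)\leq F_0+nF-(n+1)\varepsilon$. Choose $0\leq s_0\leq\dots\leq s_n=T$ such that $J(s_0)\leq F_0-\varepsilon$ and $J(s_{k+1})-J(s_k)\leq F-\varepsilon$.

Let $x_+$ be given by Lemma \ref{lem_ric} on $[0,s_0]$ with $r_0=0$, and let $w=\tan(\theta(\cdot,\delta)/2)$. The quotient $w/x_+$ starts from $\tan(\delta/2)$ with zero derivative. By \eqref{sturm} with $\bar x=0$, it is nondecreasing. Hence $w(s_0)\geq\frac\delta2e^{as_0-C/\varepsilon}$, and by \eqref{beta}
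$$
\beta(s_0)+2as_0\leq2\lambda+O(1).
$$
On each $[s_k,s_{k+1}]$, Proposition \ref{prop_step} holds with $E=O(\ln\lambda)$. By \eqref{step2}, $\beta(s_k)\leq2\lambda\rho^k+O(\ln\lambda)$. By \eqref{step1}, the quantity $\beta(t)+2at$ increases by at most $2\beta(s_k)+O(\ln\lambda)$ between $s_k$ and $s_{k+1}$. Since $\rho-1=2\gamma/(2a+\gamma)$, we get
$$
2aT\leq2\lambda+4\lambda\frac{\rho^n-1}{\rho-1}+O(\ln\lambda)=2aX_n\lambda+O(\ln\lambda).
$$
If $X>X_n$, this fails for large $\lambda$. As $\varepsilon$ is arbitrary, $\liminf V(X\lambda,\delta)\geq F_0+nF$ for $X>X_n$.

\paragraph{Upper bound.}
When $u=\umin=-ab$, the solutions of \eqref{NL} satisfy
\begin{equation}\label{free}
\frac d{dt}\big(b|\theta|+|y|\big)\leq a\big(b|\theta|+|y|\big)
\end{equation}
almost everywhere. Hence $V(X\lambda,\delta)=0$ for large $\lambda$ if $X<X_0=1/a$.

Now let $X<X_{n+1}$, and fix $\eta\in(0,1)$ with $X\leq\eta X_{n+1}$. Set $p_k=\eta\lambda\rho^k$ and $t_k=2(p_k-p_0)/\gamma$. Then $t_{k+1}-t_k=4p_k/(2a+\gamma)$, so that
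\begin{equation}\label{balance}
3p_k-a(t_{k+1}-t_k)=p_{k+1},\qquad p_k+b(t_{k+1}-t_k)=3p_{k+1}.
\end{equation}
We start an initial pulse at $t_0=0$ and full pulses at $t_1,\dots,t_n$, all with parameter $\varepsilon$, and we take $u=\umin$ elsewhere. The cost is at most $F_0+nF+C(n+1)\varepsilon$.

Let $\Psi=\Phi\,\mathrm{diag}(e^{-p_0},e^{-3p_0})$. We claim that, at the end of the pulse started at $t_k$, both columns of $\Psi$ have $U=O(e^{-3p_k})$ and $S=O(e^{-p_k})$. This is true for $k=0$, because the first column then has $U=0$. If it is true for $k$, then by \eqref{balance} we have $U=O(e^{-p_{k+1}})$ and $S=O(e^{-3p_{k+1}})$ at time $t_{k+1}$. For $k<n$, \eqref{swap} gives the claim for $k+1$.

Between pulses, $|U|$ is nondecreasing and $|S|$ decays at the rate $b\geq\gamma/2$. Thus $\|\Psi(t)\|=O(e^{-p_0-\gamma t/2})$ on $[0,t_{n+1}]$. Since $\det\Psi=e^{-4p_0-D}$, inequality \eqref{D} shows that $K=O(\lambda)$ in Lemma \ref{lem_LM} on this interval. The initial state $(\sigma,0)$, $|\sigma|\leq\delta$, corresponds to $|z_0|\leq\delta^{1-\eta}$. The lemma therefore applies for large $\lambda$, and
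$$
m(t)=O(\delta^{1-\eta}e^{-p_0-\gamma t/2})\qquad\forall t\in[0,t_{n+1}].
$$
In particular $m(t_{n+1})=O(\delta^{1-\eta}e^{-p_{n+1}})$. By \eqref{free}, $m(t)=O(\delta^{1-\eta})$ up to the time $t_{n+1}+p_{n+1}/a=\eta X_{n+1}\lambda\geq T$. The control is thus admissible for large $\lambda$. As $\varepsilon$ is arbitrary, $\limsup V(X\lambda,\delta)\leq F_0+nF$.

\subsection{Nearly optimal controls act at geometric times}\label{sec_struct}
Let $u$ be as in Theorem \ref{main_thm}(iii). By \eqref{lower}, $J(t)\to+\infty$. For $j\geq0$, let $\tau_n^j$ be the first time at which $J=j+Fn^2/(n+1)$. Fix $j$, and set $\beta_n=\beta(\tau_n^j)$ and $g_n=\tau^j_{n+1}-\tau^j_n$. The iteration of Section \ref{sec_lower} applies to these times and gives $E_n=O(n^2)$, with constants now depending on $u$, $\delta$ and $j$.

By \eqref{step2}, the nonnegative sequence $\rho^{-n}\beta_n$ is nonincreasing up to summable errors. It thus has a limit, which we write as $\gamma c(j)$. By \eqref{beta} and \eqref{step1},
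$$
\frac{\beta_{n+1}-\beta_n}\gamma\leq g_n\leq\frac{3\beta_n-\beta_{n+1}+4E_n}{2a}.
$$
Since $(\rho-1)/\gamma=(3-\rho)/(2a)$, both bounds, divided by $\rho^n$, tend to $(\rho-1)c(j)$. Summing, we find
$$
\rho^{-n}\tau_n^j\longrightarrow c(j).
$$
In particular $c(\cdot)$ is nondecreasing. On $[\tau^0_n,\tau^0_{n+1}]$ we have
$$
J(t)-\frac F{\ln\rho}\ln t\geq-2F-\frac F{\ln\rho}\ln\big(\rho^{-n-1}\tau^0_{n+1}\big).
$$
By assumption the left-hand side does not tend to $+\infty$. Hence $c=c(0)$ is positive, and so is every $c(j)$.

We thus have $\beta_n\sim\gamma\tau_n^j$ and $g_n\sim(\rho-1)\tau_n^j$. As $\kappa(\rho-1)>\gamma/2$, the last assertion of Proposition \ref{prop_step} applies for large $n$:
$$
\beta_{n+1}\leq2\ln\frac\pi{\Theta(\tau^j_{n+1})}\leq3\beta_n-2ag_n+4E_n .
$$
Both extreme terms are equivalent to $\gamma\tau^j_{n+1}$. Therefore
\begin{equation}\label{peaks}
\ln\Theta(\tau_n^j)\sim-\frac\gamma2\tau_n^j\qquad\textrm{for every }j\geq0 .
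\end{equation}
Insert \eqref{peaks} with $j=0$ into \eqref{turnpike}. Since $b-\gamma/2\geq a$, we get, uniformly for $t\in[\tau^0_n,\tau^0_{n+1}]$,
\begin{equation}\label{valleys}
\ln m(t)\leq-\frac\gamma2t-a\min(t-\tau_n^0,\tau_{n+1}^0-t)+o(t).
\end{equation}
Together, \eqref{peaks} and \eqref{valleys} prove \eqref{rate}. They also show that no $c(j)$ lies in $(c,\rho c)$, for otherwise they would contradict each other at $t=\tau^j_n$.

Since $\tau_n^F\geq\tau_{n+1}^0$, we have $c(F)\geq\rho c$, and so $j_*=\sup\{j\geq0\mid c(j)=c\}$ is finite. Let $s\in(1,\rho)$. If $c(j)=c$ and $j'>j_*$, then $c(j')\geq\rho c$, and thus $\tau_n^j<sc\rho^n<\tau_n^{j'}$ for large $n$. It follows that $J(sc\rho^n)-Fn^2/(n+1)\to j_*$. This is \eqref{stair}, with $J_\infty=j_*-F$.

\subsection{Conclusion}
Item (i) follows from \eqref{lower} and from the control leading to \eqref{upper}. Item (ii) follows from the two bounds of Section \ref{sec_quant}, and item (iii) was obtained in Section \ref{sec_struct}. The proof of Theorem \ref{main_thm} is complete.

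\section{Additional remarks}

\subsection{Linearization gives the wrong constant}\label{sec_lin}
For the linearized equation \eqref{LIN}, a single initial pulse brings all solutions released at rest onto the stable direction. The linear analogue of \eqref{value} is therefore bounded in $T$ for small $\delta$. A gap between the two equations remains if all small initial states are taken into account. Say that a control is \emph{$\mu$-stabilizing} for \eqref{NL}, or for \eqref{LIN}, if there exist $M,\delta>0$ such that $|q(t)|\leq Me^{-\mu t}|q(0)|$ for all $t\geq0$ whenever $|q(0)|\leq\delta$.

\begin{theorem}\label{thm_lin}
Assume $\bf(H_1)$ and $\bf(H_2)$, and let $\mu\in[0,\gamma)$. Every $\mu$-stabilizing control for \eqref{LIN} satisfies
$$
J(t)\geq\frac F{\ln\rho_\mu}\ln t-O(1)\qquad\textrm{as }t\to+\infty,
$$
and one of them satisfies $J(t)=\frac F{\ln\rho_\mu}\ln t+O(1)$. The same two assertions hold for \eqref{NL}, with $\rho_\mu$ replaced by $\rho_{\max(\mu,\gamma/2)}$.
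\end{theorem}

\begin{proof}
The required controls are provided by Proposition \ref{prop_train}. For \eqref{NL} we use it with the rate $\max(\mu,\gamma/2)$, and we apply Lemma \ref{lem_LM}.

Let $u$ be $\mu$-stabilizing for \eqref{LIN}. Take $T>0$, the times $\tau_n$ of \eqref{def_tau}, and $g_n=\tau_{n+1}-\tau_n$. We have $\|\Phi(t)\|\geq e^{-D(t)/2}$. If $g_n\geq1$ and $0\leq s\leq g_n$, then \eqref{D} and Lemma \ref{lem_turnpike} at $t=\tau_n+s$ give
$$
2\leq e^{E_n}\Big(e^{(\gamma-\mu)\tau_n-\kappa s}+e^{(\gamma-\mu)\tau_{n+1}-\kappa(g_n-s)}\Big),
$$
where $E_n=C'(n+1)^2$, and $C'\geq\kappa$ depends on $M$ but not on $T$. Define $s\geq1$ by $\kappa s=(\gamma-\mu)\tau_n+E_n$. If $s\leq g_n$, we infer that
$$
\kappa g_n\leq(\gamma-\mu)(\tau_n+\tau_{n+1})+2E_n ,
$$
and this is obviously true as well if $s>g_n$. Thus $(a+\mu)\tau_{n+1}\leq(b-\mu)\tau_n+2E_n$. Hence $\tau_n=O(\rho_\mu^n)$ uniformly in $T$, and we conclude as for \eqref{lower}.

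A $\mu$-stabilizing control for \eqref{NL} is $\mu$-stabilizing for \eqref{LIN}, as one sees by differentiating the flow at the origin. It is also $\delta$-admissible on $[0,+\infty)$ for small $\delta$. It therefore obeys both the preceding bound and \eqref{lower}.
\end{proof}

We have $\ln\rho_\mu=2\,\mathrm{artanh}\frac{\gamma-\mu}\kappa$. By strict convexity,
$$
\frac F{\ln\rho}>2\,\frac F{\ln\rho_0},
$$
which is the comparison announced in the abstract. For the pendulum, all decay rates in $[0,\gamma/2]$ have the same cost up to $O(1)$. Linearization predicts the right constant only for $\mu\geq\gamma/2$.

\subsection{Perron effect}
Perron \cite{Perron} showed that a nonautonomous system can be unstable although its linearization has negative exponents; see \cite{II} for a recent variant. In such constructions, the nonlinear term is designed for the purpose. Here it is the sine of the pendulum, and the effect is forced by the cost alone.

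Indeed, let $u$ be any control with $\liminf_{t\to+\infty}J(t)/\ln t<F/\ln\rho$. By \eqref{lower}, for every $\bar\theta<\pi$ there are solutions, released at rest from arbitrarily small angles, that leave $[-\bar\theta,\bar\theta]$. Yet, by Proposition \ref{prop_train} with $0<\mu<\gamma/2$, some of these controls make all solutions of \eqref{LIN} decay exponentially.

\subsection{Role of the friction}
Lemmas \ref{lem_ric} and \ref{lem_turnpike} remain valid for $f\equiv0$, with $a=b$. Suppose in this case that a control keeps a whole disk $|q(0)|\leq\delta$ in the strip $|\theta|\leq\bar\theta$. The flow preserves area, so at each time one of these solutions has $|q|\geq\delta$. Applying \eqref{turnpike} at the midpoint of an interval of cost at most $F/2$ shows that such intervals have bounded length. Hence $\liminf J(t)/t>0$: without friction, Lyapunov stability cannot be obtained at a sublinear cost.

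\section{Applications in physics}

\subsection{Constant friction and the finite potential well}
Let $f\equiv2\gamma$ with $0<\gamma^2<\umax$, and set $\nu=\sqrt{\umax-\gamma^2}$. On $[-b,a]$ we have $P(v,r)=(v-\umin)+P(\umin,r)$ with $P(\umin,r)\leq0$. The infimum \eqref{def_h} is therefore reached at $v=\umax$. The full pulse is a square pulse, of duration
$$
\ell=\int_{-b}^a\frac{dr}{(r+\gamma)^2+\nu^2}=\frac2\nu\arctan\frac\kappa\nu ,
$$
and the constant in the logarithmic law is
$$
\frac F{\ln\rho}=\frac{\umax-\umin}\nu\,\frac{\arctan(\kappa/\nu)}{\mathrm{artanh}\big(\gamma/(2\kappa)\big)} .
$$
The relation $\nu\tan(\nu\ell/2)=\kappa$ is the ground state condition for a square well of width $\ell$ and depth $\umax-\umin$. If $x$ is the solution of \eqref{LIN} that the pulse takes from the unstable to the stable direction, then $e^{\gamma t}x$ is this ground state. It is also the limiting ``teardrop'' trajectory of \cite{LT}, for the bounds $\umin-\gamma^2$ and $\umax-\gamma^2$. The periodic problem thus gives the shape of the pulses, while the friction and the nonlinearity determine their spacing.

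\subsection{The compass}
In the experiment of \cite{LT,LT2}, with the angle counted from the unstable position, $f(v)=2\xi\sqrt{|v|}$ with $\xi=0.3$, $\umin=-3$ s$^{-2}$ and $\umax=54.5$ s$^{-2}$. The cost $J$ is proportional to the charge sent through the coils. The current is either on or off, so we take $\Omega=\{\umin,\umax\}$. Then $F=(\umax-\umin)\ell$, where
$$
\ell=\int_{-b}^a\frac{dr}{r^2+2\xi\sqrt{\umax}\,r+\umax}\approx68\ \mathrm{ms}.
$$
For comparison, \cite{LT2} reports $62$ ms from the undamped theory and $70$ ms from the measurements.

We find $\rho\approx1.336$ and $\rho_0\approx1.806$. By Theorem \ref{main_thm}, for fixed small $\delta$, the least total time for which the coils must be on before time $T$ is $\frac\ell{\ln\rho}\ln T+O(1)$. This amounts to about $8$ pulses, or $0.54$ s of current, for each tenfold increase of $T$. The linearized equation would call for about $3.9$ pulses.

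These figures concern the exact model. The controls of Proposition \ref{prop_train} rely on exactly tuned pulses, and the stability they provide is not uniform in the initial time. We make no claim about their behavior under noise or parameter errors.

\end{document}
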